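# How Many Bits Does a Task-Dependent Score Need? Storage versus Forward Evaluations in Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unconditional representation of the conditional score (UCoS) samples the posterior of a linear inverse problem with one adjoint evaluation. Everything else it needs about the forward operator is held in a trained network. We determine how many bits this takes. Let $n$ be the discretization dimension and $\Lambda^2$ the total signal-to-noise ratio. On fine discretizations, $O(n\Lambda^4)$ bits suffice for every prior with finite second moments, and this is optimal already for a Gaussian prior. A conditional network, which makes no evaluation, needs $\Omega(n^2)$ bits. For Gaussian priors we also find the tradeoff with the number $T$ of online evaluations. Up to logarithms, the optimal storage is $(\Lambda/T)^4$, independently of $n$, until it drops to zero at $T\approx\Lambda^{2/3}$. The tradeoff extends to all convex, orthogonally invariant classes of operators. Its lower bound rests on a direct product theorem for adaptive queries to the inverse of a tilted Gaussian matrix.

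## 1 Introduction

In a Bayesian inverse problem, a prior and a forward model turn a measurement into a posterior distribution. Evaluating the forward model often dominates the cost of sampling this distribution. When one device produces many measurements, it pays to move that work to an offline phase.

Diffusion models allow several ways of doing so. Guidance methods learn only the prior and evaluate the operator throughout sampling. Conditional methods [3] learn the posterior score and never evaluate it. UCoS, introduced by Schneider, Duong, Lassas, de Hoop and Helin [16], back-projects the data once and passes the result to a *task-dependent* score.

Schneider et al. argue, from input dimensions and experiments, that this score needs a smaller network than the conditional score and is about as light as an unconditional one. But a network that replaces an operator has to remember something about it. We ask how much it must remember, and how much memory each online evaluation saves.

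### 1.1 Related work

Duong [9] surveys diffusion posterior samplers by their offline and online costs. For Gaussian priors, Spantini et al. [17] identify the optimal low-rank updates of the prior covariance. Neither work bounds the size of an arbitrary representation.

Lower bounds on matrix–vector products are known for linear systems and Gaussian sampling [5, 6, 8]. Dereziński, Epperly and Meyer [8] obtain the sharp dependence on the condition number and on the number of outlying singular values. These results allow no preprocessing of the matrix. Storage lower bounds appear in [18], for preconditioners decoded from a message alone, and in [12], for matrix powering with access to single entries. We know of no published result that determines the storage of a posterior sampler in terms of its forward evaluations.

Several of our tools are borrowed. Random sketches of quadratic forms are standard [2], as is dithered quantization. Removing stored advice by guessing it and then solving many instances is an argument from complexity theory [1, 7]. Tracking the unobserved block of a random matrix follows [5]; we do this for the inverse of the induced Ginibre ensemble of [10]. The upper bound in Section 4 combines known algorithms: Nyström preconditioning [11] in its basis-free form [4], power iteration [13], and sampling by perturbation [15]. There we add only the bit count and the total variation analysis.

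### 1.2 Main contribution

The table gives the optimal storage on fine discretizations, up to logarithms. Here $B$ is the whitened forward operator, $s_j(B)$ are its singular values, and $\alpha>1/2$.

| Online evaluations | $\Vert B\Vert_F\le\Lambda$ | $s_j(B)\le Lj^{-\alpha}$ | Upper bound holds for |
|---|---|---|---|
| none (conditional) | $n^2$ | $nL^{2/(2\alpha-1)}$ | all finite-variance priors |
| one back-projection (UCoS) | $n\Lambda^4$ | $nL^{4/(4\alpha-1)}$ | all finite-variance priors |
| $T$, in the range of Corollary 4.4 | $(\Lambda/T)^4$ | $(L/T)^{2/\alpha}$ if $\alpha\le1$ | Gaussian priors |

- Theorems 3.1 and 3.2 lead to the first two rows, and the entry $n\Lambda^4$ is sharp up to constants. This proves a size advantage of UCoS over the conditional method. It also shows that the storage of UCoS must grow under mesh refinement, even when the unconditional score is trivial.
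- Theorems 4.1 and 4.3 lead to the last row. In general, the optimal storage is the square of the number of singular values that can exceed $T$.

## 2 Background

### 2.1 Bayesian inverse problems and the task-dependent score

Consider a discretized operator $A$ with Gaussian noise of covariance $\Gamma$. Let $\Sigma_0$ be a reference covariance for the prior, and set $B=\Gamma^{-1/2}A\Sigma_0^{1/2}$. Padding with zeros makes $B$ square. In these coordinates,

$$y=Bx+\eta,\qquad x\sim\mu,\quad \eta\sim\mathcal N(0,I_n).$$

If $\Sigma_0$ is the second moment of the prior, then $\|B\|_F^2=\mathbb E\|Bx\|^2$ is the total signal-to-noise ratio. It is finite in function space whenever $A$ is bounded and $\Sigma_0$ is trace class.

With $\xi=B^\top y$, the posterior is

$$\mu_B^y(dx)\propto e^{\langle\xi,x\rangle}\nu_B(dx),\qquad \nu_B(dx)=e^{-\|Bx\|^2/2}\mu(dx).$$

Let $\lambda(t)=(e^{t/2}-e^{-t/2})^{-1}$. The identity of [16] for the Ornstein–Uhlenbeck score reads

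$$s(x,t;\mu_B^y)=\lambda(t)\big(r(\xi+\lambda(t)x,t)-e^{t/2}x\big),\tag{1}$$

where $r(\zeta,t)$ is the mean of the probability measure proportional to

$$\exp\Big(\langle\zeta,z\rangle-\frac{\|z\|^2}{2(e^t-1)}\Big)\nu_B(dz).$$

UCoS learns $r$ offline.

### 2.2 Offline–online schemes

**Definition 2.1.** An *$(S,T)$-scheme* for a prior $\mu$ consists of:

1. a public random element $\omega$, independent of $B$ and $y$;
2. an offline map $(B,\omega)\mapsto\theta\in\{0,1\}^S$;
3. a randomized online algorithm that receives $(\omega,\theta,y)$, makes at most $T$ adaptive evaluations $v\mapsto Bv$ or $v\mapsto B^\top v$, and returns a point of $\mathbb R^n$.

All maps are measurable and otherwise unrestricted. Write $\hat\mu^y_{B,\omega}$ for the law of the output. The *error* on a class $\mathcal K$ of matrices is

$$\sup_{B\in\mathcal K}\ \mathbb E_\omega\mathbb E_y\,\mathrm{TV}(\hat\mu^y_{B,\omega},\mu^y_B).$$

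A *back-projection scheme* is an $(S,1)$-scheme whose evaluation is $B^\top y$.

The prior is known for free, so $S$ counts only information about the operator. UCoS with $W$ trained weights of $b$ bits is a back-projection scheme with $S=Wb$, whatever its architecture and training. A conditional network is an $(S,0)$-scheme.

Our main classes are

$$\mathcal K_\Lambda=\{B:\|B\|_F\le\Lambda\},\qquad \mathcal D_{\alpha,L}=\{B:s_j(B)\le Lj^{-\alpha}\text{ for all }j\},$$

with $\Lambda\ge2$ and $\alpha>1/2$. The letters $c,C$ denote positive absolute constants, which may depend on $\alpha$ in statements about $\mathcal D_{\alpha,L}$. Throughout, $0<\varepsilon\le1/2$.

## 3 The size of a task-dependent score

### 3.1 A sketched score for arbitrary priors

The back-projection supplies the linear part of the log-likelihood exactly. What is missing is $\|Bx\|^2$, up to a small additive error. This quantity is typically at most of order $\Lambda^2$, so about $\Lambda^4$ random projections should estimate it well enough. The difficulty is that the estimate is exponentiated, and its rare failures could dominate the posterior.

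**Theorem 3.1.** *Let $\mathbb E_\mu xx^\top\preceq I$, $k\ge0$ and $\Lambda_k\ge1$. Suppose that $\sum_{j>k}s_j(B)^2\le\Lambda_k^2$ on $\mathcal K\subset\mathcal K_\Lambda$. Then there is a back-projection scheme with error at most $\varepsilon$ on $\mathcal K$ and*

$$S\le C_\varepsilon\,n\big(\Lambda_k^4+k\log(n\Lambda)\big).$$

*Suppose further that $k=0$, $\Lambda_0=\Lambda$, and $\mathbb E_\mu e^{\langle v,x\rangle}\le e^{\|v\|^2/2}$ for all $v$. Then the score of the output law can be taken to have exactly the form (1), with $r$ determined by $(\omega,\theta)$.*

We describe the scheme here and analyze it in Appendix B. Let $\delta$ be a small multiple of $\varepsilon$, and set

$$M=\Lambda_k^2/\delta,\qquad p=\lceil250M^2/\delta^2\rceil,\qquad h=\Lambda_k/\sqrt n.$$

**Offline phase.** Let $V$ project onto the top $k$ right singular vectors, and put $B_1=BV$ and $B_2=B-B_1$. The public randomness consists of independent $p\times n$ matrices $\Phi$ and $U$. Their entries are i.i.d. standard Gaussian and uniform on $[-\frac12,\frac12]$, respectively. Store the integer matrix

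$$J=\operatorname{round}(\Phi B_2/h+U).$$

Also store rounded $n\times k$ factors of $B_1^\top B_1$ and $V$. They give approximations $\tilde q_1(x)$ of $\|B_1x\|^2$ and $\tilde V$ of $V$.

**Online phase.** Define

$$\hat q(x)=\frac{h^2}{p}\|(J-U)x\|^2-\frac{h^2}{12}\|x\|^2,\qquad \mathcal A=\{x:h^2\|x\|^2\le M,\ |\hat q(x)|\le2M\},$$

and $\chi=\mathbf 1\{\langle(I-\tilde V)\xi,x\rangle\le M^2\}$. Sample from

$$\hat\mu^y(dx)\propto\exp\big(\langle\xi,x\rangle-\tfrac12\tilde q_1(x)-\tfrac12\hat q(x)\big)\,\mathbf 1_{\mathcal A}\,\chi\,\mu(dx),\tag{2}$$

returning $0$ if this measure vanishes. In the second case of the theorem, omit $\chi$.

### 3.2 Lower bounds and comparison with the conditional method

Let $\mathcal O(j,\sigma)$ be the set of matrices of rank at most $j$ and operator norm at most $\sigma$.

**Theorem 3.2.** *Let $\mu=\mathcal N(0,I)$ and $208\le j\le(n-1)/16$. Error at most $1/4$ requires $S\ge nj/32$ for*

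*(i) an $(S,0)$-scheme on $\mathcal O(j,15j^{-1/2})$;*

*(ii) a back-projection scheme on $\mathcal O(j+1,4j^{-1/4})$.*

A weak mode with singular value $\sigma$ moves the posterior mean by order $\sigma$ and the variance by order $\sigma^2$. The back-projection delivers the first effect for free, which accounts for the two exponents.

Let $S_{\rm cond}$ and $S_{\rm bp}$ be the least storage giving error $1/4$ with no evaluation and with one back-projection, respectively. Both are taken in the worst case over priors with $\mathbb E xx^\top\preceq I$.

**Corollary 3.3.** *(a) On $\mathcal K_\Lambda$, if $\Lambda\ge C$ and $n\ge\Lambda^4$, then*

$$cn^2\le S_{\rm cond}\le Cn^2\log n,\qquad cn\Lambda^4\le S_{\rm bp}\le Cn\Lambda^4.$$

*(b) On $\mathcal D_{\alpha,L}$, let $L\ge C$ and $n\ge CL^{2/(2\alpha-1)}$. Up to a factor $C\log(nL)$, $S_{\rm cond}$ equals $nL^{2/(2\alpha-1)}$ and $S_{\rm bp}$ equals $nL^{4/(4\alpha-1)}$.*

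## 4 Trading storage for forward evaluations

With more evaluations, a sampler can regenerate singular vectors instead of storing them. Counting subspaces then no longer gives a lower bound. The next theorem covers all adaptive samplers and all priors with a Gaussian component.

**Theorem 4.1.** *There is an absolute constant $C_1$ with the following property. Let $T\ge1$, $k\ge C_1T$ and $n\ge C_1Tk$. Let $\mu=\mu_0*\mathcal N(0,I)$ for any probability measure $\mu_0$. Every $(S,T)$-scheme with error at most $1/2$ on*

$$\mathcal H_{k,T}=\{B:\operatorname{rank}B\le C_1Tk,\ \ s_j(B)\le C_1T\min(1,k/j)\text{ for all }j\}$$

*has $S\ge k^2$.*

The proof guesses $\theta$ and uses the sampler to solve about $k/T$ linear systems with $k$ evaluations in total. In dimension $k$, the solutions would contain only $k^2/T$ numbers, and the argument would lose a factor $T$. The tail $k/j$ raises the dimension to $kT$ while increasing the Frobenius norm only by a constant factor. We must then show that solving the systems is exponentially unlikely in this larger dimension, although most of the added modes are well conditioned.

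Let $\mathcal G(d,a)$ be the law on $d\times d$ matrices with density proportional to $|\det G|^ae^{-\|G\|_F^2/2}$. Put $c_0=e^{-8}/4$.

**Proposition 4.2.** *Let $G\sim\mathcal G(d,k)$, and let $Y$ be an independent $d\times g$ standard Gaussian matrix. A randomized algorithm receives $Y$, makes $N$ adaptive products with $G^{-1}$ or $G^{-\top}$, and returns $\hat X$. If $d\ge8$ and $N+g\le d/4$, then*

$$\mathbb P\big(\|\hat X-GY\|_F\le c_0d\sqrt g\big)\le\exp\big(-2gd+\tfrac12N(g+k+N+1)\big).$$

**Theorem 4.3.** *Let $\mu=\mathcal N(0,I)$, $k\ge2$, $\tau\ge1$ and $\ell=\log(k\Lambda/\varepsilon)$. Suppose that $s_{k+1}(B)\le\tau$ on $\mathcal K\subset\mathcal K_\Lambda$. Then, for every $n$, error at most $\varepsilon$ is attained by a $(Ck^2\ell^2,\,C\tau\ell^2)$-scheme and by a $(0,\,C(k+\tau)\ell^2)$-scheme.*

Let $S^*(T)$ be the least storage giving error $1/4$ for the prior $\mathcal N(0,I)$.

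**Corollary 4.4.** *Let $\ell=\log\Lambda$, $n\ge\Lambda^2$ and $T\ge C\ell^2$.*

*(a) On $\mathcal K_\Lambda$,*

$$c(\Lambda/T)^4\le S^*(T)\le C(\Lambda/T)^4\ell^{10}\qquad\text{if }T\le c\Lambda^{2/3},$$

*and $S^*(T)=0$ if $T\ge C\Lambda^{2/3}\ell^2$.*

*(b) On $\mathcal D_{\alpha,L}$ with $\alpha\le1$, the same holds with $\Lambda$ replaced by $L$ and the exponents $4$ and $2/3$ replaced by $2/\alpha$ and $1/(1+\alpha)$.*

*(c) Let $\mathcal K\subset\mathcal K_\Lambda$ be convex and invariant under left and right multiplication by orthogonal matrices. Let $k(\tau)$ be the largest number of singular values exceeding $\tau$ of a matrix in $\mathcal K$. Then*

$$k(CT\log2T)^2\le S^*(T)\le C\ell^2\big(2+k(cT/\ell^2)\big)^2,$$

*where the lower bound requires $k(CT\log 2T)\ge C_1T$.*

## 5 Conclusion, limitations and future work

At a fixed signal-to-noise ratio, the single adjoint evaluation of UCoS lowers the necessary storage from quadratic to linear in the dimension. For Gaussian priors, polylogarithmically many evaluations remove the dependence on the dimension. From there on, no learned method improves on an implicitly stored Nyström preconditioner by more than logarithmic factors on the classes of Corollary 4.4.

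The results concern total variation error, fine discretizations and the worst case over a class. A structured operator, such as a convolution, may have a much shorter description. The upper bounds use exact online arithmetic and do not count public randomness. Theorem 3.1 bounds information and does not provide an efficiently trainable network.

We leave open the tradeoff of Section 4 for $\alpha>1$, and the upper bound for non-Gaussian priors with more than one evaluation.

## References

1. S. Aaronson. Limitations of quantum advice and one-way communication. *Theory of Computing*, 2005.
2. A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. Woodruff, Q. Zhang. On sketching quadratic forms. *ITCS*, 2016.
3. L. Baldassari, A. Siahkoohi, J. Garnier, K. Sølna, M. de Hoop. Conditional score-based diffusion models for Bayesian inference in infinite dimensions. arXiv:2305.19147.
4. O. Balabanov, C. Ju, K. He, A. Jeendgar, M. Mahoney. Preconditioning via randomized range deflation (RandRAND). arXiv:2509.19747.
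5. M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
6. S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. *J. ACM*, 2024.
7. K.-M. Chung, S. Guo, Q. Liu, L. Qian. Tight quantum time-space tradeoffs for function inversion. *FOCS*, 2020.
8. M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
9. D.-L. Duong. Accelerating posterior sampling in Bayesian inverse problems with diffusion models: an online–offline perspective. arXiv:2611.01300.
10. J. Fischmann, W. Bruzda, B. Khoruzhenko, H.-J. Sommers, K. Życzkowski. Induced Ginibre ensemble of random matrices and quantum operations. *J. Phys. A*, 2012.
11. Z. Frangella, J. Tropp, M. Udell. Randomized Nyström preconditioning. arXiv:2110.02820.
12. S. Garg, S. He, Y. Li, P. Papakonstantinou, X. Yang. Systematic data structure lower bounds via the query-with-sketch model. arXiv:2609.18024.
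13. N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
14. R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
15. G. Papandreou, A. Yuille. Gaussian sampling by local perturbations. *NeurIPS*, 2010.
16. F. Schneider, D.-L. Duong, M. Lassas, M. de Hoop, T. Helin. An unconditional representation of the conditional score in infinite-dimensional linear inverse problems. *TMLR*, 2025. arXiv:2405.15643.
17. A. Spantini, A. Solonen, T. Cui, J. Martin, L. Tenorio, Y. Marzouk. Optimal low-rank approximations of Bayesian linear inverse problems. *SIAM J. Sci. Comput.*, 2015.
18. Preconditioning and momentum are all you need for high-dimensional linear regression. arXiv:2612.08755, Appendix C.7.

## Appendix A. Gaussian measures and random subspaces

We use three standard facts.

**(F1)** [14] If $Y$ is a $d\times g$ standard Gaussian matrix, then $\det(Y^\top Y)$ is a product of independent variables $\chi^2_d,\dots,\chi^2_{d-g+1}$. By the Wishart density, $G\sim\mathcal G(d,a)$ with integer $a$ has the singular value distribution of a $(d+a)\times d$ standard Gaussian matrix.

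**(F2)** [13, Proposition 10.4] Let $X$ be $a\times(a+b)$ standard Gaussian, with $a\ge2$ and $b\ge4$. For $t\ge1$,

$$\mathbb P\big(\|X^\dagger\|\ge te\sqrt{a+b}/b\big)\le t^{-b}.$$

**(F3)** If $0\prec\Sigma_1,\Sigma_2\preceq I$, then

$$1-\mathrm{TV}\big(\mathcal N(m_1,\Sigma_1),\mathcal N(m_2,\Sigma_2)\big)\le\exp\big(-\tfrac18\|m_1-m_2\|^2-\tfrac1{16}\|\Sigma_1-\Sigma_2\|_F^2\big).$$

This follows from the formula for the Gaussian Hellinger affinity, since $\log\det$ is $1$-strongly concave on $0\prec\Sigma\preceq I$.

**Lemma A.1.** *Let $u$ be a unit vector in $\mathbb R^m$ with density proportional to $|\langle u,w\rangle|^b$, where $b\ge0$ and $\|w\|=1$. Let $F\ni w$ be a subspace of dimension $f$. If $q>0$ and $m-f\ge4q+2$, then*

$$\mathbb E(1-\|P_Fu\|^2)^{-q}\le e^{(f+b)/2}.$$

*Proof.* Under the uniform law, $\|P_Fu\|^2$ is $\mathrm{Beta}(f/2,(m-f)/2)$ and independent of the direction of $P_Fu$. After tilting, it is $\mathrm{Beta}(a_1,a_2)$ with $a_1=(f+b)/2$ and $a_2=(m-f)/2$. Let $\psi$ be the digamma function. Since $\psi'$ decreases and $\psi'(x)\le1/(x-1)$, the logarithm of the expectation is

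$$\log\frac{\Gamma(a_2-q)\Gamma(a_1+a_2)}{\Gamma(a_2)\Gamma(a_1+a_2-q)}\le a_1q\,\psi'(a_2-q)\le\frac{a_1q}{a_2-q-1}\le a_1.\qquad\square$$

**Lemma A.2.** *Let $P$ be a uniformly random rank-$j$ orthogonal projector in $\mathbb R^m$, with $m\ge16j$. For any fixed rank-$j$ orthogonal projector $P_0$,*

$$\mathbb P(\|P-P_0\|_F^2\le j)\le e^{-mj/32}.$$

*Proof.* Write $P=\sum_iu_iu_i^\top$, with each $u_i$ uniform on the unit sphere orthogonal to its predecessors. The event is $\sum_i\|P_0u_i\|^2\ge j/2$.

Project the range of $P_0$ onto $\{u_1,\dots,u_{i-1}\}^\perp$, and enlarge the image within that space to a $j$-dimensional subspace $F$. Then $\|P_0u_i\|\le\|P_Fu_i\|$. Lemma A.1 with $b=0$ and $q=m/8$ bounds the conditional mean of $e^{q\|P_0u_i\|^2}$ by $e^{j/2}$. By Markov's inequality, the probability is at most $e^{-mj/16+j^2/2}\le e^{-mj/32}$. $\square$

## Appendix B. Proofs for Section 3

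### B.1 Proof of Theorem 3.1

Write $q(x)=\|B_2x\|^2$ and $\xi_2=B_2^\top y=(I-V)\xi$. Assume $\delta\le1/4$.

**Storage.** We have $\|J\|_F\le\|\Phi B_2\|_F/h+\sqrt{pn}$ and $\mathbb E\|\Phi B_2\|_F^2/h^2\le pn$. Hence $\|J\|_F\le2\sqrt{pn/\delta}$ except with probability $\delta$. This ball contains at most $(C/\delta)^{pn/2}$ integer points, so $J$ takes $C_\varepsilon n\Lambda_k^4$ bits. In the exceptional case we store anything, which adds $\delta$ to the error.

Let $y_1$ be the projection of $y$ onto the range of $B_1$, and let $\mu^{y_1}$ be the posterior given $y_1$. Then

$$\mu^y_B=Z^{-1}e^{\langle\xi_2,x\rangle-q/2}\mu^{y_1}.$$

Here $Z$ is the conditional density of $y-y_1$ given $y_1$ with respect to the standard Gaussian, so $\mathbb EZ^{-1}\le1$. Also $\mathbb E\|\xi\|^2\le2\Lambda^4$. Call $y$ *good* if $Z\ge\delta$ and $\|\xi\|^2\le2\Lambda^4/\delta$. This fails with probability at most $2\delta$.

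On $\mathcal A$ we have $\|x\|^2\le n/\delta$. For good $y$ and $x\in\mathcal A$, storing $O(\log(n\Lambda/\delta))$ bits per entry of the factors therefore gives $\|B_1x\|^2$ and $\langle\xi_2,x\rangle$ to within $\delta$. This proves the bound on $S$.

**The sketch.** The matrix $\Xi=J-U-\Phi B_2/h$ has i.i.d. uniform entries on $[-\frac12,\frac12]$ and is independent of $\Phi$. For fixed $x$, the coordinates $\zeta_i$ of $h(J-U)x=\Phi B_2x+h\Xi x$ are i.i.d. They satisfy

$$\mathbb E\zeta_i^2=v:=q(x)+h^2\|x\|^2/12,\qquad\mathbb E\zeta_i^4\le3v^2.$$

Moreover, $q-\hat q=v-p^{-1}\sum_i\zeta_i^2$. Using $e^{-s}\le1-s+s^2/2$ for $s\ge0$, we get

$$\mathbb E_\omega e^{t(q-\hat q)}\le e^{3t^2v^2/(2p)},\qquad t\ge0.\tag{3}$$

Put $D=(q-\hat q)/2$, $\mathcal E=\{q\le8M,\ h^2\|x\|^2\le M\}$ and $\mathcal F=\{q>8M\}$.

On $\mathcal E$ we have $v\le9M$. So (3) gives $\mathbb E_\omega e^{2D}\le1+\delta^2$, while $\mathbb E_\omega e^D\ge1$ by Jensen's inequality. On $\mathcal F\cap\mathcal A$ we have $q-\hat q\ge v/2$, and we apply (3) with $t=p/(6v)$. Thus

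$$\mathbb E_\omega|e^D-1|\le\delta\quad(x\in\mathcal E),\qquad \mathbb P_\omega(x\in\mathcal A)\le e^{-p/24}\quad(x\in\mathcal F).\tag{4}$$

**Decomposition of the error.** Let $y$ be good. Replacing $\tilde q_1$ by $\|B_1x\|^2$ in (2) changes the law by $O(\delta)$ in total variation. The resulting law is proportional to $w\mu_B^y$, with $w=e^D\mathbf 1_{\mathcal A}\chi$. Its distance from $\mu^y_B$ is at most $\int|w-1|\,d\mu_B^y$, and

$$|w-1|\le|e^D-1|\mathbf 1_{\mathcal E}+\mathbf 1_{\mathcal F}+(1-\mathbf 1_{\mathcal A}\chi)+w\mathbf 1_{\mathcal F}.$$

We integrate the first three terms against the joint law of $(\omega,x,y)$, restricted to good $y$. The first contributes at most $\delta$ by (4). So does the second, since $\mathbb Eq\le\delta M$.

For the third term there are three cases.

- The events $q>M$ and $h^2\|x\|^2>M$ each have probability at most $\delta$.
- Outside them, $x\notin\mathcal A$ forces $|D|>1/2$ and hence $|e^D-1|>1/3$. By (4), this has probability at most $3\delta$.
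- On $\mathcal A$, $\chi=0$ forces $q(x)+\langle\eta,B_2x\rangle=\langle\xi_2,x\rangle>M^2-1$. This has probability at most $2\delta M/(M^2-1)\le\delta$.

For the last term, fix a good $y$. Since $\hat q\ge-2M$ on $\mathcal A$, (4) gives

$$\mathbb E_\omega\int_{\mathcal F}w\,d\mu^y_B=\frac1Z\,\mathbb E_\omega\int_{\mathcal F\cap\mathcal A}e^{\langle\xi_2,x\rangle-\hat q/2}\chi\,d\mu^{y_1}\le\delta^{-1}e^{M+M^2+1-p/24}\le\delta.$$

The total error is $O(\delta)$, as required.

**The form (1).** In the second case of the theorem, $\mu^{y_1}=\mu$. For good $y$,

$$\int e^{\langle\xi,x\rangle}d\mu\le e^{\|\xi\|^2/2}\le e^{M^2},$$

so the last estimate holds without $\chi$. Then (2) is the exponential tilt by $\xi$ of the compactly supported measure $\hat\nu=e^{-\hat q/2}\mathbf 1_{\mathcal A}\mu$, which does not depend on $y$. If this measure vanishes, take $\hat\nu$ to be the point mass at $0$. The score is (1) with $\hat\nu$ in place of $\nu_B$. $\square$

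### B.2 Proof of Theorem 3.2

Let $O$ be a uniformly random matrix with orthonormal rows in $\mathbb R^n$. Let $B$ be $\sigma O$ padded with zero rows, where $\sigma^2=\gamma/(1-\gamma)\le2\gamma$ and $\gamma\le1/2$. The law of $y$ does not depend on $O$, and

$$\mu^y_B=\mathcal N\big((1-\gamma)B^\top y,\ I-\gamma O^\top O\big).$$

The mean equals $\sqrt\gamma\,O^\top z$, where $z$ is a standard Gaussian vector determined by $y$.

**(i)** Take $j$ rows and $\gamma=104/j$, so that $B$ lies in the stated class. Call $(O,\omega)$ good if the error averaged over $y$ is at most $2/5$. By Markov's inequality, this has probability at least $3/8$.

Fix $\omega$, and let $O,O'$ be good with the same $\theta$. They give the same output law for every $y$. The triangle inequality and (F3) yield

$$\tfrac15\le\mathbb E_ze^{-\gamma\|(O-O')^\top z\|^2/8}=\prod_i\big(1+\tfrac\gamma4s_i(O-O')^2\big)^{-1/2}\le e^{-\gamma\|O-O'\|_F^2/16}.$$

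Since $16\log5<26$, we obtain $\|O^\top O-O'^\top O'\|_F^2\le4\cdot26/\gamma=j$. By Lemma A.2, each value of $\theta$ accounts for good matrices of probability at most $e^{-nj/32}$.

**(ii)** Take $j+1$ rows and $\gamma=\sqrt{26/j}$. Again $B$ lies in the stated class. Call $(O,\omega,y)$ good if the error at $y$ is at most $2/5$. This has probability at least $3/8$.

Condition on $(\omega,y,\xi)$, and put $u=\xi/\|\xi\|$. Then $O^\top O=uu^\top+P$, where $P$ is a uniformly random rank-$j$ projector in $u^\perp$. The output law now depends only on $\theta$. By (F3), two good matrices with the same $\theta$ satisfy $\|P-P'\|_F^2\le26/\gamma^2=j$. We apply Lemma A.2 in $u^\perp$.

In both cases $3/8\le2^Se^{-(n-1)j/32}$, which implies $S\ge nj/32$. $\square$

### B.3 Proof of Corollary 3.3

For the lower bounds, apply Theorem 3.2 with the largest admissible $j$ for which its class is contained in ours. On $\mathcal K_\Lambda$, this $j$ is of order $n$ in (i) and $\Lambda^4$ in (ii). On $\mathcal D_{\alpha,L}$, it is of order $L^{2/(2\alpha-1)}$ and $L^{4/(4\alpha-1)}$.

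For the upper bounds on $S_{\rm bp}$, use Theorem 3.1. In (a), take $k=0$. In (b), $\sum_{j>k}s_j^2\le CL^2k^{1-2\alpha}$, so $k=\lceil L^{4/(4\alpha-1)}\rceil$ allows $\Lambda_k^4\le Ck$.

For $S_{\rm cond}$, store a rounded truncated singular value decomposition $B'$ with $\|B-B'\|_F\le1/4$, and sample from $\mu^y_{B'}$. Rank $n$ suffices in (a), and rank $CL^{2/(2\alpha-1)}$ in (b). The joint laws of $(x,y)$ under $B$ and $B'$ have Kullback–Leibler divergence at most $\|B-B'\|_F^2/2$. By Pinsker's inequality, their total variation distance is at most $1/8$. The mean distance between the posteriors is at most twice this. $\square$

## Appendix C. Proofs for Section 4

We first show that each query leaves a hidden block from the same family $\mathcal G$. We then track the volume of the part of $Y$ on which this block acts, which proves Proposition 4.2. Finally, we turn a posterior sampler into a solver.

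### C.1 The hidden block

The law $\mathcal G(m,a)$ is invariant under transposition and orthogonal changes of basis. It therefore makes sense for maps between any two $m$-dimensional Euclidean spaces.

**Lemma C.1.** *Let $D\sim\mathcal G(m,a)$ with $m\ge2$. For a unit vector $v$ as below, let $\mathbb Ru$, with $\|u\|=1$, be the kernel of $P_{v^\perp}D$. Let $D'=P_{v^\perp}D|_{u^\perp}$.*

*(i) If $v$ is fixed, then $\mathbb Ru$ is uniform. Given $(\mathbb Ru,D^\top v)$, we have $D'\sim\mathcal G(m-1,a+1)$.*

*(ii) If $v=D^{-\top}w/\|D^{-\top}w\|$ for a fixed unit vector $w$, then $\mathbb Ru$ has density proportional to $|\langle u,w\rangle|^{a+1}$. Given $(v,\mathbb Ru,D^\top v)$, we have $D'\sim\mathcal G(m-1,a+2)$.*

*The conditioning data determine $D^{-1}v$ in (i) and $D^{-\top}w$ in (ii).*

*Proof.* First let $X$ be an $(m-1)\times m$ standard Gaussian matrix. Its kernel $\mathbb Ru$ is uniform and independent of $XX^\top$. Given the kernel, $X|_{u^\perp}$ is right-orthogonally invariant and has Gram matrix $XX^\top$. By (F1), its law is $\mathcal G(m-1,1)$.

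(i) For $a=0$, it follows that $D^\top v$, $\mathbb Ru$ and $D'$ are independent. Their laws are standard Gaussian, uniform and $\mathcal G(m-1,1)$. For general $a$, we tilt this product law by

$$|\det D|^a=|\langle D^\top v,u\rangle|^a\,|\det D'|^a.$$

This proves (i). It also shows that, given $\mathbb Ru$ and the component of $D^\top v$ along it, the vector $P_{u^\perp}D^\top v$ is standard Gaussian and independent of $D'$.

(ii) Put $X=P_{v^\perp}D$, and apply (i) and the last observation to $D^\top$ and $w$. Given $D^{-\top}w$, the column $Xw$ is standard Gaussian and independent of $X|_{w^\perp}\sim\mathcal G(m-1,a+1)$. So the density of $X$ relative to the standard Gaussian is proportional to

$$\big|\det X|_{w^\perp}\big|^{a+1}=|\langle u,w\rangle|^{a+1}|\det D'|^{a+1}.$$

The first paragraph now gives both laws.

Finally, $D^{-1}v=u/\langle D^\top v,u\rangle$. In (ii), $D^\top v=w/\|D^{-\top}w\|$, so knowing $(v,D^\top v)$ is equivalent to knowing $D^{-\top}w$. $\square$

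### C.2 Proof of Proposition 4.2

Fix the private randomness of the algorithm.

**The state after $t$ queries.** We reveal additional information so that, in known orthonormal bases,

$$G=\begin{pmatrix}G_{11}&G_{12}\\0&D_t\end{pmatrix}.$$

The top $t$ rows are known. Given $Y$ and everything revealed, $D_t\sim\mathcal G(d-t,a_t)$ with $a_t\le k+2t$. This holds for $t=0$.

By block substitution, the next product with $G^{-1}$ or $G^{-\top}$ reduces to one product $D_t^{-1}v$ or $D_t^{-\top}w$ with a known vector. Normalize that vector, or replace it by any unit vector if it vanishes. Revealing the conditioning data of Lemma C.1 answers the query and gives the state at time $t+1$.

**The hidden volume.** Let $\Pi_t$ project onto the domain of $D_t$, and set $\Delta_t=\det(Y^\top\Pi_tY)$. Since $\Pi_{t+1}=\Pi_t-uu^\top$,

$$\Delta_{t+1}=\Delta_t\big(1-\|P_{\operatorname{range}(\Pi_tY)}u\|^2\big).$$

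Enlarge this range to a $(g+1)$-dimensional subspace of the domain of $D_t$, containing $w$ in case (ii). Apply Lemma A.1 with $q=d/8$ and $b\le k+2t+1$. Its hypothesis holds because $d-t-g-1\ge3d/4\ge d/2+2$. Each step thus multiplies the conditional mean of $\Delta_t^{-q}$ by at most $e^{(g+k+2t+2)/2}$.

For $j\ge3d/4$, the bound $\psi(x)\ge\log(x-1)$ gives

$$\mathbb E(\chi_j^2)^{-q}=2^{-q}\frac{\Gamma(j/2-q)}{\Gamma(j/2)}\le(j-2q-2)^{-q}\le(4/d)^q.$$

Using (F1) for $\Delta_0$, we conclude that

$$\mathbb E\Delta_N^{-q}\le(4/d)^{gq}\,e^{N(g+k+N+1)/2}.\tag{5}$$

**Guessing the rest.** Condition on the final state, and put $m=d-N$ and $a=a_N$. Write $\Pi_NY=WR$, where $W$ has $g$ orthonormal columns and $|\det R|=\Delta_N^{1/2}$. Then $GY$ is a known matrix plus $FR$, where $F=D_NW$ is distributed as $g$ columns of $\mathcal G(m,a)$. Integrating out the other columns shows that $F$ has density

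$$\frac{\det(F^\top F)^{a/2}e^{-\|F\|_F^2/2}}{(2\pi)^{mg/2}\prod_{i=0}^{g-1}\mathbb E\chi_{m-i}^a}.$$

Maximizing over singular values bounds the numerator by $(a/e)^{ag/2}$. Also,

$$\mathbb E\chi^a_{m-i}\ge\mathbb E\chi_2^a=2^{a/2}\Gamma(1+a/2)\ge(a/e)^{a/2}.$$

Hence the density of $FR$ is at most $(2\pi)^{-mg/2}\Delta_N^{-m/2}$.

A ball of radius $c_0d\sqrt g$ in dimension $mg$ has volume at most $(2\pi ec_0^2d^2/m)^{mg/2}$. Since $m\ge3d/4$, the conditional success probability is at most

$$\min\Big\{1,\big[(4c_0^2d)^g/\Delta_N\big]^{m/2}\Big\}\le\big[(4c_0^2d)^g/\Delta_N\big]^q.$$

Take expectations, and use (5) and $(16c_0^2)^{gq}=e^{-2gd}$. $\square$

### C.3 Proof of Theorem 4.1

Set

$$R=\lceil(16/c_0)^2\rceil,\quad T'=RT+1,\quad d=8T'k,\quad g=\lfloor k/T'\rfloor.$$

For large $C_1$, we have $g\ge1$ and $d\le n$, and $k$ and $d$ exceed any given absolute constant.

Draw $G\sim\mathcal G(d,k)$ and put $B=4\sqrt{Rd}\,G^{-1}$, padded with zeros. The extra data coordinates are pure noise, which we generate ourselves, and we discard the extra coordinates of $x$. The marginal prior is still a convolution with $\mathcal N(0,I)$. We may therefore take $n=d$.

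**The operator lies in the class.** By (F1), $G$ has the singular values of a $(d+k)\times d$ Gaussian matrix. For $0\le i<d/k$, delete $ik$ of its columns. Interlacing and (F2) with $t=2$ give

$$s_{ik+1}(G^{-1})\le\frac{8\sqrt d}{(i+1)k}$$

except with probability $2^{-(i+1)k}$. The standard Gaussian norm bound gives $\|G\|\le4\sqrt d$ except with probability $e^{-d/2}$. So, with probability at least $1/2$,

$$s_j(B)\le256\sqrt R\,T'\min(1,k/j)\ \text{ for all }j,\qquad\|G\|\le4\sqrt d.\tag{6}$$

On this event, $B\in\mathcal H_{k,T}$ and $BB^\top\succeq RI$.

**From samples to solutions.** Fix $G$ satisfying (6). Given $\eta\sim\mathcal N(0,I)$, a *trial* draws $x_0\sim\mu$ and computes $y=Bx_0+\eta$. It runs the scheme $R$ times on $y$, averages the outputs to $\bar x$, and returns

$$4\sqrt{Rd}\,(\bar x-x_0)=G\eta-G(y-B\bar x).$$

A trial uses at most $T'$ evaluations. Call it successful if $\|y-B\bar x\|\le4\sqrt{d/R}$. Its output is then within $16d/\sqrt R\le c_0d$ of $G\eta$.

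Suppose first that the outputs $x_i$ are exact posterior samples. Write the prior variable as $z+w$, with $z\sim\mu_0$ and $w\sim\mathcal N(0,I)$. Realize $x_i=z_i+w_i$ by independent draws of $(z,w)$ given $y$.

Given $y$ and all the $z_i$, the residuals $y-Bx_i$ are independent Gaussians. They have covariance $I-(I+BB^\top)^{-1}\preceq I$ and means

$$m_i=(I+BB^\top)^{-1}(y-Bz_i).$$

Marginally, $m_i\sim\mathcal N(0,(I+BB^\top)^{-1})$. Thus each $m_i$, and also the average of the centered residuals, is a centered Gaussian with covariance at most $I/R$. Each of these $R+1$ vectors has norm at most $2\sqrt{d/R}$ except with probability $e^{-d/2}$. An exact trial therefore fails with probability at most $(R+1)e^{-d/2}$.

Given $(\omega,y)$, maximal couplings make all $R$ actual outputs equal to exact ones with probability $(1-\mathrm{TV})^R$. By Jensen's inequality, an actual trial succeeds with probability at least

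$$2^{-R}-(R+1)e^{-d/2}\ge e^{-d/2}.$$

Run $g$ trials that share $\omega$ and are otherwise independent. By Jensen's inequality again, all succeed with probability at least $e^{-gd/2}$.

**Removing the stored bits.** Use the columns of $Y$ as the noise vectors of the trials, and replace $\theta$ by a uniformly random string. This is an algorithm as in Proposition 4.2, with $N=gT'\le k$ and $N+g\le2k\le d/4$. Hence

$$2^{-S-1}e^{-gd/2}\le\exp(-2gd+2k^2).$$

Since $gd\ge4k^2$, we obtain $(S+1)\log2\ge4k^2$, and so $S\ge k^2$. $\square$

### C.4 Proof of Theorem 4.3

We may assume $\tau\le\Lambda$. Put $Q=B^\top B$, $H=I+Q$ and $\bar Q=Q/(4\tau^2)$. Let $V$ project onto the top $k$ eigenvectors of $Q$. The public matrix $\Omega$ is $8/\varepsilon$ times an $n\times3k$ standard Gaussian matrix. For $p=\lceil C\ell\rceil$, set

$$F=\bar Q^{p+1/2}\Omega,\qquad Z=Q^{1/2}F=2\tau\bar Q^{p+1}\Omega.$$

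**The preconditioner.** Except with probability $\varepsilon/2$, we have

$$\|\Omega^\top Vv\|\ge\|Vv\|\ \text{ for all }v,\qquad\|(I-V)F\|\le1,\qquad\|Z\|\le e^{C\ell^2}.$$

The first bound is (F2) with $t=4/\varepsilon$. The others follow from Markov's inequality, because

$$\mathbb E\|(I-V)F\|_F^2\le192k\varepsilon^{-2}16^{-p}\Lambda^2,\qquad\mathbb E\|\bar Q^{1/2}\Omega\|_F^2\le192k\varepsilon^{-2}\Lambda^2.$$

On this event, every unit vector $v$ satisfies

$$v^\top\bar Qv\le1+\|\bar Q^{p+1/2}Vv\|^2\le1+(1+\|F^\top v\|)^2\le3v^\top(I+FF^\top)v.$$

Therefore the matrix

$$\hat Q=Z(I+F^\top F)^{-1}Z^\top=Q-Q^{1/2}(I+FF^\top)^{-1}Q^{1/2}$$

satisfies $0\preceq Q-\hat Q\preceq12\tau^2I$. By the Woodbury identity,

$$(I+\hat Q)^{-1}=I-ZKZ^\top,\qquad K=(I+F^\top F+Z^\top Z)^{-1}\preceq I.$$

**Offline phase.** Store a symmetric rounding $\tilde K$ of the $3k\times3k$ matrix $K$, with $C\ell^2$ bits per entry. Since $(I+\hat Q)^{-1}\succeq(1+\Lambda^2)^{-1}I$, the matrix $P=I-Z\tilde KZ^\top$ lies between $\frac12(I+\hat Q)^{-1}$ and $\frac32(I+\hat Q)^{-1}$. The spectrum of $PH$ is thus contained in $[\frac12,20\tau^2]$. Applying $P$ takes $O(\ell)$ evaluations.

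**Online phase.** Let $\delta=c\varepsilon/\Lambda^2$. Chebyshev iteration provides a polynomial $\phi$ of degree $O(\tau\ell)$ with $|1-s\phi(s)|\le\delta$ on this interval. Then $W=\phi(PH)P$ satisfies $\|H^{1/2}WH^{1/2}-I\|\le\delta$, and hence $\|H^{1/2}(W-H^{-1})\|\le\delta$.

Draw independent $x_0,\eta'\sim\mathcal N(0,I)$ and return

$$\hat x=x_0+WB^\top(y+\eta'-Bx_0).$$

This takes $O(\tau\ell^2)$ evaluations.

The exact posterior is $\mathcal N(H^{-1}B^\top y,H^{-1})$. In the coordinates that standardize it, the output is

$$H^{1/2}(\hat x-H^{-1}B^\top y)=H^{-1/2}(x_0+B^\top\eta')+H^{1/2}(W-H^{-1})B^\top(y+\eta'-Bx_0).$$

The first term is standard Gaussian. In the second, the coefficient of $(x_0,\eta')$ has Frobenius norm at most $2\delta\Lambda^2$. Given $y$, the sum is therefore Gaussian, with covariance within $6\delta\Lambda^2$ of $I$ in Frobenius norm. Its mean has norm at most $\delta\|B^\top y\|$, and $\mathbb E\|B^\top y\|\le2\Lambda^2$. Pinsker's inequality bounds the mean error by $C\delta\Lambda^2\le\varepsilon/2$.

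For the scheme without storage, compute $K$ online with $O(kp)$ evaluations. $\square$

### C.5 Proof of Corollary 4.4

**Upper bounds.** Apply Theorem 4.3 with $\tau=cT/\ell^2$. Take $k=2+\lceil\Lambda^2/\tau^2\rceil$ in (a), $k=2+\lceil(L/\tau)^{1/\alpha}\rceil$ in (b), and $k=2+k(\tau)$ in (c). For zero storage, take instead $\tau=\Lambda^{2/3}$ in (a) and $\tau=L^{1/(1+\alpha)}$ in (b), so that $k=O(\tau)$.

**Lower bounds.** By Theorem 4.1, it suffices to embed $\mathcal H_{k,T}$ in the class. In (a), its members satisfy $\|B\|_F^2\le2C_1^2T^2k$, so take $k=\lfloor\Lambda^2/(2C_1^2T^2)\rfloor$. In (b), $\min(1,k/j)\le(k/j)^\alpha$, so take $k=\lfloor(L/(C_1T))^{1/\alpha}\rfloor$.

In (c), put $\tau=CT\log2T$ and $k=k(\tau)$. By sign changes of singular vectors and convexity, $\mathcal K$ contains $\mathcal O(k,\tau)$. Split the singular value decomposition of $B\in\mathcal H_{k,T}$ into consecutive blocks of rank at most $k$. The operator norms of the blocks sum to at most

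$$C_1T\Big(1+\sum_{1\le i\le C_1T}\frac1i\Big)\le\tau.$$

So $B$ is a convex combination of elements of $\mathcal O(k,\tau)$.

In each case, the stated ranges give $k\ge C_1T$ and $n\ge C_1Tk$. $\square$
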